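# The Asymptotic Cost of an Unknown Covariance in Sequential Sensing of a Gaussian Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when $T$ independent zero-mean Gaussian signals are sensed in turn and their common covariance must be learned from the same noisy linear measurements. The benchmark is Info-Greedy Sensing with the true covariance, which reduces all large eigenvalues to a level $\chi$. We take the dimension fixed, the horizon known and the power per signal bounded, and assume that some eigenvalue lies below $\chi$ and none equals it. The local minimax regret is then

$$
(2+o(1))\sqrt{\frac{T}{\ln T}}\sum_{\lambda_i>\chi>\lambda_j}\sqrt{\frac{(\lambda_i+\chi)(\chi^2-\lambda_j^2)}{\lambda_i-\lambda_j}} .
$$

The lower bound covers all adaptive policies. A policy with two rounds of measurements per signal attains it without prior knowledge of the covariance. For policies that fix each signal's measurements in advance, the best order is $\sqrt T$; this class includes Info-Greedy Sensing with any rule for updating the covariance between signals. For nonsingular covariances we also find the exact constant when training samples are available.

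## I. Introduction

Sequential compressed sensing uses a model of the signal to decide where sensing power should go. For a Gaussian signal, the Info-Greedy Sensing algorithm of Braun, Pokutta and Xie [2] measures the leading eigenvectors of the covariance matrix. Song, Xie and Pokutta [1] analyzed this algorithm when it is given an estimated covariance. They bounded the resulting entropy and additional power for one signal, and gave sufficient sizes for a training set. For a stream of signals they proposed *Info-Greedy-2*, which feeds the reconstructions back into the estimate, and they tested it by simulation.

This leaves open how much any such updating can achieve. The difficulty is that the best measurements for reconstruction carry no first-order information about a rotation of the leading eigenspace. That information must be bought by measuring elsewhere.

Earlier work on related questions falls into three groups.

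1. *Subspace learning from compressed samples* [3], [4], [5]. Ongie et al. [4] measure along the current estimate and in further directions, and Saad-Falcon, Ancelin and Romberg [5] give matching rates for estimating one eigenvector. Here the goal is the final estimate, and probing is not charged to the reconstruction error.
2. *Bandit PCA and bandit phase retrieval* [6], [7], [8]. Probing is charged, and the regret grows as $\sqrt T$ up to logarithmic factors, with the emphasis on dimension dependence. Each round has one measurement, so there is no feedback within a round.
3. *Adaptive pricing and control with an uninformative optimal policy* [9], [10], [11]. These works prove lower bounds of order $\sqrt T$. The closest in method are Keskin and Zeevi [9] and Ziemann and Sandberg [11], who bound the Fisher information by a multiple of the regret and then apply the van Trees inequality.

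In this paper we show that the answer for sequential sensing is smaller than $\sqrt T$, and we find its leading constant. Under the assumptions in the abstract, we prove (1) a lower bound of order $\sqrt{T/\ln T}$ for every policy; (2) an upper bound with the same constant; and (3) that the optimal order becomes $\sqrt T$ if the measurements of a signal cannot react to its earlier outcomes. Feedback within a Gaussian signal is useless when the covariance is known, but it changes the order of the regret when the covariance is unknown.

Our policy probes only signals whose leading coordinates are unusually large. The logarithmic gain from selecting extreme Gaussian covariates is known in regression, from Riquelme, Johari and Zhang [12] and from Wang, Yang and Stufken [13], and we borrow that idea. The main work is the converse. Here the covariates are themselves obtained by adaptive noisy measurements, and the Fisher information is not bounded by a multiple of the regret. To our knowledge, neither the rate nor the constant was previously known for this problem.

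We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle X,Y\rangle=\operatorname{tr}(X^\intercal Y)$, and $(x)^+=\max\{x,0\}$. The coordinate vectors are $e_1,\dots,e_n$, and $N$ is a standard normal variable. Limits are taken as $T\to\infty$.

## II. Info-Greedy Sensing of a Stream

Let $x_1,\dots,x_T\in\mathbb R^n$ be i.i.d. $\mathcal N(0,\Sigma)$. The signals arrive one at a time, and $x_t$ is observed through

$$
y_{t,k}=a_{t,k}^\intercal x_t+w_{t,k},\qquad k=1,\dots,m,
$$

with independent standard normal noise. The power spent on it is $P_t=\sum_k\|a_{t,k}\|^2$. Noise of variance $\sigma^2$ is handled by dividing all powers by $\sigma^2$.

### A. Known covariance

Fix a nominal power $P>0$. Let $\Sigma\ne0$ have eigenpairs $(\lambda_i,u_i)$ in decreasing order. Define the level $\chi>0$ and the powers $\beta_i$ by

$$
\beta_i=\frac1\chi-\frac1{\lambda_i}\quad(\lambda_i>\chi),\qquad \sum_{\lambda_i>\chi}\beta_i=P. \tag{1}
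$$

Let $K$ be the number of eigenvalues above $\chi$. The *ideal scheme for $\Sigma$* measures $a_i=\sqrt{\beta_i}\,u_i$ for $i\le K$ and returns the posterior mean $\hat x=\chi\sum_i y_ia_i$. This is Algorithm 1 of [1] with threshold $\chi$. We assess it by its mean squared error,

$$
D(\Sigma)=\sum_{i=1}^n\min\{\lambda_i,\chi\}.
$$

We call $\Sigma$ *regular* if $K<n$ and $\lambda_{K+1}<\chi$. A regular matrix may be low-rank and may have repeated eigenvalues. From now on, $i$ ranges over $1,\dots,K$ and $j$ over $K+1,\dots,n$.

### B. Policies and regret

A *policy* knows $T$. It may use a random seed and $L\ge0$ independent, fully observed training samples from $\mathcal N(0,\Sigma)$. It chooses each $a_{t,k}$ from these and all earlier outcomes. The number $m$ is finite but arbitrary and may depend on $T$; zero vectors are allowed. We require $P_t\le\bar P$ for some constant $\bar P\ge P$ independent of $T$.

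In our lower bounds, the estimates $\hat x_t$ may be computed after the whole stream has been measured. Our algorithms return them immediately.

The *regret* is

$$
R_T(\Sigma)=\sum_{t=1}^T\mathbb E\Big[\|x_t-\hat x_t\|^2-D(\Sigma)+\chi^2(P_t-P)\Big]. \tag{2}
$$

The factor $\chi^2=-\partial D/\partial P$ converts power into error. If $P_t=P$ always, (2) is the total excess squared error. Every term of (2) is nonnegative for regular $\Sigma$, by Lemma 3 below.

A *batch policy* chooses $a_{t,1},\dots,a_{t,m}$ before seeing any measurement of $x_t$. It may still adapt from one signal to the next. Info-Greedy Sensing for a Gaussian signal is of this type, because its covariance recursion does not involve the outcomes [2, Remark IV.4]. So is Info-Greedy-2, which updates the assumed covariance between signals by

$$
\widehat\Sigma_t=\alpha\widehat\Sigma_{t-1}+(1-\alpha)\hat x_t\hat x_t^\intercal . \tag{3}
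$$

### C. Selective probing

Assume that $L/\sqrt{T\ln T}\to\kappa\in[0,\infty)$. For regular $\Sigma$, nonsingular if $\kappa>0$, put

$$
\gamma_j=\chi^2-\lambda_j^2,\qquad
\mu_i=\frac{\lambda_i-\chi}{\lambda_i^2},\qquad
\omega_{ij}=\frac{1-\chi^2/\lambda_i^2}{\lambda_i-\lambda_j},\qquad
\nu_{ij}=\frac{\kappa}{\lambda_i\lambda_j},
$$

with $\nu_{ij}=0$ when $\kappa=0$.

These quantities have the following meanings, to leading order. Diverting a small power $p$ to $u_j$ costs $\gamma_jp$. On an average signal it yields Fisher information $\mu_ip$ about the $(i,j)$ entry of the covariance. An error $\Delta$ in that entry costs $\omega_{ij}\Delta^2$ per signal. The training samples supply information $\nu_{ij}\sqrt{T\ln T}$.

Define

$$
\Gamma_\kappa(\Sigma)=\sum_{i,j}\ \min_{h\ge0}\left\{\gamma_jh+\frac{\omega_{ij}}{\mu_ih+\nu_{ij}}\right\}. \tag{4}
$$

The minimizers, and the value without training samples, are

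$$
h_{ij}=\left(\sqrt{\frac{\omega_{ij}}{\gamma_j\mu_i}}-\frac{\nu_{ij}}{\mu_i}\right)^{+},\qquad
\Gamma_0(\Sigma)=2\sum_{i,j}\sqrt{\frac{(\lambda_i+\chi)(\chi^2-\lambda_j^2)}{\lambda_i-\lambda_j}} . \tag{5}
$$

The *idle scheme* measures $\sqrt{P/n}\,e_l$ for $l=1,\dots,n$ and returns $0$. Equation (1) defines an ideal scheme for every symmetric matrix with a positive eigenvalue. For the other symmetric matrices, we take the ideal scheme to be the idle one.

**Algorithm 1 (Selective probing, for large $T$).** Set $T_0=\lceil\sqrt T/\ln T\rceil$ and $T_1=\lceil T/\ln^2T\rceil$. Define $z$ by $T_1\mathbb P\{|N|>z\}=\sqrt T$, and let $\psi(z)=\mathbb E[N^2\mathbf 1\{|N|>z\}]$.

1. *Pilot.* Apply the idle scheme to $T_0$ signals, obtaining vectors $y_t\in\mathbb R^n$. Let $\widehat\Sigma$ be the positive semidefinite part of $\frac nP\big(T_0^{-1}\sum_ty_ty_t^\intercal-I\big)$.

2. *Design.* Compute $K,\lambda_l,u_l,\beta_i,h_{ij}$ from $\widehat\Sigma$, and set
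$$
p_{ij}=\frac{h_{ij}}{\sqrt{\ln T}},\qquad q_i=\beta_i-\sum_jp_{ij},\qquad V_i=1+q_i\lambda_i .
$$
Stay idle to the end if $\widehat\Sigma$ is not regular, or is singular while $\kappa>0$, or if some $q_i\le0$.

3. *Probing.* For each $i\le K$, take a new block of $T_1$ signals. On each signal, first measure $\sqrt{\beta_l}\,u_l$ for $l\le K$, $l\ne i$, and measure $\sqrt{q_i}\,u_i$ with outcome $y_i$.
   - If $|y_i|\le z\sqrt{V_i}$, spend the remaining power on $u_i$.
   - Otherwise *probe* the signal: measure $\sqrt{p_{ij}}\,u_j$ for every $j>K$, with outcomes $y_j$.

   Return the posterior mean under the prior $\mathcal N(0,\widehat\Sigma)$.

4. *Update.* Form a symmetric matrix $\widetilde\Sigma$ in the basis $(u_l)$. Its leading $K\times K$ block is the unbiased second-moment estimate from the first-round outcomes of block 1. Its trailing block is that of $\widehat\Sigma$. Its remaining entries are
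$$
\widetilde\Sigma_{ij}=\frac{U_{ij}+\mathcal L_{ij}\overline\Sigma_{ij}}{\mathcal I_{ij}+\mathcal L_{ij}},\qquad
U_{ij}=\frac{\sqrt{p_{ij}q_i}}{V_i}\sum y_iy_j,\qquad
\mathcal I_{ij}=\frac{T_1\psi(z)\,p_{ij}q_i}{V_i}.
$$
The sum runs over the probed signals of block $i$. If $\kappa>0$, then $\overline\Sigma$ is the second-moment matrix of the training samples and $\mathcal L_{ij}=L/(\lambda_i\lambda_j)$. Otherwise $\mathcal L_{ij}=0$.

5. *Sensing.* Apply the ideal scheme for $\widetilde\Sigma$ to all remaining signals.

The algorithm spends exactly $P$ on every signal, in at most two rounds.

## III. Performance Bounds

We first treat general policies and then batch policies. The proofs are in Appendix B.

### A. General policies

Let $\mathcal O(\Sigma_0,\delta)$ be the set of covariance matrices that have the same eigenvalues as $\Sigma_0$ and satisfy $\|\Sigma-\Sigma_0\|\le\delta$.

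**Theorem 1 (Lower bound).** *Let $\Sigma_0$ be regular and let $L/\sqrt{T\ln T}\to\kappa<\infty$. Assume that $L=0$ or that $\Sigma_0$ is nonsingular. If $\delta_T(T\ln T)^{1/4}\to\infty$, then every sequence of policies, even one that knows $\Sigma_0$, satisfies*

$$
\sup_{\Sigma\in\mathcal O(\Sigma_0,\delta_T)}R_T(\Sigma)\ \ge\ \big(\Gamma_\kappa(\Sigma_0)-o(1)\big)\sqrt{\frac T{\ln T}} .
$$

**Theorem 2 (Matching upper bound).** *Let $L/\sqrt{T\ln T}\to\kappa<\infty$. Algorithm 1 satisfies*

$$
R_T(\Sigma)\ \le\ \big(\Gamma_\kappa(\Sigma)+o(1)\big)\sqrt{\frac T{\ln T}}
$$

*uniformly on compact sets of regular covariance matrices, which must be nonsingular if $\kappa>0$.*

Regularity is an open condition and $\Gamma_\kappa$ is continuous. Hence, under the assumptions of Theorem 1 and with $\delta_T\to0$,

$$
\inf_{\text{policies}}\ \sup_{\|\Sigma-\Sigma_0\|\le\delta_T}R_T(\Sigma)=\big(\Gamma_\kappa(\Sigma_0)+o(1)\big)\sqrt{\frac T{\ln T}} . \tag{6}
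$$

This is the local minimax regret referred to in the abstract.

The proof of Theorem 1 separates the signals with unusually large outcomes from the rest. To leading order, only the former supply information about the leading eigenspace, and they supply at most $\ln T$ times the usual amount per unit of power. The latter pay for whatever uncertainty remains. The two terms in (4) are thus charged to disjoint sets of signals, so they can be added with no loss in the constant.

**Remark 1 (Additional power).** Theorem 1 is a converse, for streams, to bounds on additional power such as [1, Theorem 3]. Suppose a policy has average error at most $D(\Sigma)$ throughout $\mathcal O(\Sigma_0,\delta_T)$. By (2), for some such $\Sigma$ its expected total power is at least

$$
TP+\big(\Gamma_\kappa(\Sigma_0)/\chi^2-o(1)\big)\sqrt{T/\ln T}.
$$

**Remark 2 (Value of an initial estimate).** The scale of $\delta_T$ is sharp. An initial estimate with error bound $\delta_T\gg(T\ln T)^{-1/4}$ does not improve even the constant, since Algorithm 1 uses no such estimate. If $\delta_T\ll(T\ln T)^{-1/4}$, the ideal scheme for $\Sigma_0$ has regret $O(T\delta_T^2)=o(\sqrt{T/\ln T})$ by Lemma 4.

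**Remark 3 (Value of training samples).** For nonsingular $\Sigma_0$, a training set of size $o(\sqrt{T\ln T})$ has no effect on (6). Probing ceases to improve the leading term exactly when all $h_{ij}$ vanish, that is, when

$$
\kappa\ge\max_{i,j}\lambda_i\lambda_j\sqrt{\omega_{ij}\mu_i/\gamma_j}.
$$

### B. Batch policies

**Theorem 3 (Batch policies).** *Let $L=0$ and let $\Sigma_0$ be regular. There is $c>0$, depending on $\Sigma_0$, $P$ and $\bar P$, such that for large $T$ every batch policy satisfies*

$$
\sup_{\Sigma\in\mathcal O(\Sigma_0,T^{-1/4})}R_T(\Sigma)\ge c\sqrt T .
$$

*There is a batch policy with $R_T(\Sigma)=O(\sqrt T)$ uniformly on compact sets of regular covariance matrices.*

No replacement for the update (3) can therefore bring Info-Greedy Sensing to the optimal order. The update (3) itself can fail to learn at all.

**Proposition 1 (Info-Greedy-2).** *Run Algorithm 1 of [1] on each signal, with zero assumed mean and a fixed threshold $\chi'>0$, and update by (3) with $\alpha\in[0,1]$. Let $\mathcal V$ be the span of the eigenvectors of $\widehat\Sigma_0$ with eigenvalues above $\chi'$. If $\Sigma$ is regular and $\mathcal V$ does not contain all of $u_1,\dots,u_K$, then $R_T(\Sigma)\ge cT$ for some $c>0$ independent of $T$.*

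## IV. Examples

The following examples are exact evaluations of (4).

### A. Low-rank signal

Let $\Sigma$ be $\lambda$ times a projection of rank $s<n$, and let $L=0$. Then $\Sigma$ is regular for every $P$, with $K=s$, $1/\chi=1/\lambda+P/s$ and $D=s\chi$. We obtain

$$
\Gamma_0=2s(n-s)\,\chi\sqrt{1+\chi/\lambda}.
$$

At every signal-to-noise ratio, $\Gamma_0$ lies between $2(n-s)D$ and $2\sqrt2\,(n-s)D$.

### B. Training samples

Let $\Sigma=\operatorname{diag}(2,1/2)$ and $P=1/2$. Then $\chi=1$, $\gamma_2=3/4$, $\mu_1=1/4$ and $\omega_{12}=1/2$, so

$$
\Gamma_\kappa=\begin{cases}\sqrt6-3\kappa,&\kappa\le1/\sqrt6,\\[2pt] 1/(2\kappa),&\kappa\ge1/\sqrt6.\end{cases}
$$

In the first range, training samples replace probes at a fixed rate. In the second, no probing is needed.

## V. Conclusions and Discussions

For regular covariances in fixed dimension, (6) gives the exact leading cost of learning the covariance while sensing. Two rounds per signal attain it. Further rounds, delayed reconstruction and bounded transfers of power between signals do not improve the constant, while a single round loses a factor of order $\sqrt{\ln T}$.

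The results are asymptotic. Some error terms decay only logarithmically, and we do not track their dependence on $n$, so we make no claim about short streams. We have not determined the constant for batch policies, nor treated an eigenvalue equal to $\chi$, unbounded power per signal, or Gaussian mixtures.

## Appendix A. Backgrounds

**Lemma 1 (van Trees inequality [14]).** *Let $p_\theta$ be positive densities, continuously differentiable in $\theta\in[-\delta,\delta]^q$. Suppose that $\partial_l\ln p_\theta$ has mean zero and bounded variance $J_l(\theta)$. Draw the coordinates of $\theta$ independently with density $\delta^{-1}\cos^2(\pi\theta_l/(2\delta))$. Then every estimator satisfies*

$$
\mathbb E(\hat\theta_l-\theta_l)^2\ge\big(\mathbb EJ_l(\theta)+\pi^2/\delta^2\big)^{-1}.
$$

This is the scalar inequality, conditioned on the other coordinates and followed by Jensen's inequality.

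**Lemma 2 (Maximal inequalities).** *Let $Y_k=\sum_{l\le k}s_l\xi_l$, where $s_l$ is determined by the past and $\xi_l$ is standard normal given the past. If $\sum_ls_l^2\le V$ always, then for $w>0$,*

$$
\mathbb P\{\max_kY_k\ge w\}\le e^{-w^2/(2V)},\qquad \mathbb E\max_kY_k^2\le4\,\mathbb E\sum_ls_l^2 .
$$

*Both bounds also hold conditionally for the increments after a stopping time.*

These are Doob's inequalities, applied to $\exp(\zeta Y_k-\frac{\zeta^2}2\sum_{l\le k}s_l^2)$ with $\zeta=w/V$, and to $Y_k$.

## Appendix B. Proofs

The constants $C,c>0$ may change from line to line. They never depend on $T$, $m$ or the policy. Matrix entries refer to an eigenbasis of the true covariance unless stated otherwise.

### A. Regret of one signal

Put $A_t=\sum_ka_{t,k}a_{t,k}^\intercal$ and $b_t=\sum_ky_{t,k}a_{t,k}$. The matrix $A_t$ lies in the compact set $\mathcal A=\{A\succeq0:\operatorname{tr}A\le\bar P\}$. Define

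$$
A^*(\Sigma)=\sum_i\beta_iu_iu_i^\intercal,\qquad Q(\Sigma,A)=\Sigma(I+A\Sigma)^{-1},
$$

$$
d(\Sigma,A)=\operatorname{tr}Q(\Sigma,A)-D(\Sigma)+\chi^2(\operatorname{tr}A-P).
$$

**Lemma 3 (Decomposition of the regret).** *The $t$th term of (2) equals $\mathbb E\ell_t$, where*

$$
\ell_t=d(\Sigma,A_t)+\|Q(\Sigma,A_t)b_t-\hat x_t\|^2. \tag{7}
$$

*If $\Sigma$ is regular and $A\succeq0$, then*

$$
d(\Sigma,A)\ge\sum_j\gamma_jA_{jj}, \tag{8}
$$

*and $d(\Sigma,A)=0$ only for $A=A^*(\Sigma)$.*

*Proof.* Condition on the seed and the training samples. Given the signals, the density of the outcomes relative to pure noise is $\prod_t\exp(b_t^\intercal x_t-x_t^\intercal A_tx_t/2)$. Here $A_t$ and $b_t$ are functions of the outcomes. Given all the data, therefore, $x_t\sim\mathcal N(Q_tb_t,Q_t)$ with $Q_t=Q(\Sigma,A_t)$. This proves (7). Integrating out the signals gives the likelihood

$$
\prod_t\det(I+A_t\Sigma)^{-1/2}\exp(b_t^\intercal Q_tb_t/2). \tag{9}
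$$

Since $Q=\Sigma^{1/2}(I+\Sigma^{1/2}A\Sigma^{1/2})^{-1}\Sigma^{1/2}$, the function $d$ is convex in $A$, with gradient $\chi^2I-Q^2$. At $A^*$ it vanishes and its gradient is $\sum_j\gamma_ju_ju_j^\intercal$. This gives (8).

If $d=0$, then (8) forces the range of $A$ into the span of $u_1,\dots,u_K$. On such matrices $d$ is strictly convex, so $A=A^*$. ∎

Let $g(S,\Sigma)\ge0$ be the regret on one signal of the ideal scheme for a symmetric matrix $S$.

**Lemma 4 (Cost of mismatch).** *Let $S_0$ lie in a compact set of regular covariance matrices, and let the covariance $\Sigma$ be sufficiently close to $S_0$. Take $\omega_{ij}$ and matrix entries with respect to $S_0$. For symmetric $S$, let $E=S-\Sigma$, with leading $K\times K$ block $E_{\rm top}$. Then $g(S,\Sigma)\le C\|E\|^2$, and*

$$
\Big|g(S,\Sigma)-\sum_{i,j}\omega_{ij}E_{ij}^2\Big|\le C\big(\|E_{\rm top}\|\|E\|+\|\Sigma-S_0\|\|E\|^2+\|E\|^3\big). \tag{10}
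$$

*Proof.* If $S$ has a positive eigenvalue, the scheme has error

$$
\langle W(S),\Sigma\rangle+\chi(S)^2P,\qquad W(S)=\big(I-\chi(S)A^*(S)\big)^2 .
$$

The matrix $W(S)$ commutes with $S$. Its eigenvalues are $\chi^2/\lambda_i^2$ on the leading eigenvectors and $1$ on the others. Since $\chi(S)\le n/P$, the function $g$ is bounded, also in the idle case. It therefore suffices to consider small $E$.

Near $S_0$, among all symmetric matrices, $K$ is constant and

$$
D(S)=\operatorname{tr}S-\sum_i\lambda_i+\frac{K^2}{P+\sum_i1/\lambda_i}.
$$

This function is smooth because $\lambda_K>\lambda_{K+1}$, and its gradient is $W(S)$. Also $D(S)=\langle W(S),S\rangle+\chi(S)^2P$. Taylor's theorem gives

$$
g(S,\Sigma)=D(S)-\langle W(S),E\rangle-D(\Sigma)
=-\tfrac12\langle\dot W,E\rangle+O\big((\|\Sigma-S_0\|+\|E\|)\|E\|^2\big),
$$

where $\dot W$ is the derivative of $W$ at $S_0$ in the direction $E$.

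Differentiating $WS=SW$ gives $\dot W_{ij}=-\omega_{ij}E_{ij}$. The trailing block of $\dot W$ is zero, because $I-W(S)\succeq0$ and the trailing block of $I-W(S_0)$ is zero. The leading block contributes $O(\|E_{\rm top}\|\|E\|)$. ∎

### B. Information in one signal

Fix $t$, and let $A^{(k)}$ and $b^{(k)}$ be the partial sums after $k$ measurements of $x_t$. Define

$$
r^{(k)}=(I+A^{(k)}\Sigma)^{-1}b^{(k)},\qquad M^{(k)}=(I+A^{(k)}\Sigma)^{-1}A^{(k)} .
$$

Then $0\preceq M^{(k)}\preceq A^{(k)}$. Write $r_t,M_t$ for the final values, and put $X_t=r_tr_t^\intercal-M_t$. The derivative of the logarithm of (9), with respect to $\Sigma$ in a direction $E$, is

$$
\tfrac12\sum_t\langle E,X_t\rangle. \tag{11}
$$

**Lemma 5 (Recursion for the score).** *There are vectors $v^{(k)}$ determined by the past, and variables $\xi_k$ that are standard normal given the past, such that*

$$
r^{(k)}=r^{(k-1)}+v^{(k)}\xi_k,\qquad M^{(k)}=M^{(k-1)}+v^{(k)}v^{(k)\intercal}.
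$$

*Proof.* Let $a=a_{t,k}$, $G=(I+A^{(k-1)}\Sigma)^{-1}$ and $s^2=1+a^\intercal\Sigma Ga$. Given the past, $y_{t,k}$ is normal with mean $a^\intercal\Sigma r^{(k-1)}$ and variance $s^2$. Let $\xi_k$ be its standardization, and let $v^{(k)}=Ga/s$.

The Sherman–Morrison formula gives $(I+A^{(k)}\Sigma)^{-1}=G-Gaa^\intercal\Sigma G/s^2$. Multiply by $b^{(k)}$ and by $A^{(k)}$, and use $I-\Sigma M^{(k-1)}=G^\intercal$. ∎

In particular, the $X_t$ are martingale differences. The norms of $r^{(k)}$ and $b^{(k)}$ are within a factor $1+\bar P\|\Sigma\|$ of each other. By Lemma 2, their maxima over $k$ have uniform Gaussian tails given the data before signal $t$.

For a constant $\rho\ge1$, call signal $t$ *large* if $\max_k\|b^{(k)}\|>\rho$. This event is determined by the data and does not involve $\Sigma$.

**Lemma 6 (Price of information).** *Let $\Sigma$ be regular and $\varepsilon\in(0,1)$. For every policy and every $j>K$,*

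$$
\sum_i\frac1{\mu_i}\sum_t\mathbb EX_{t,ij}^2\le(1+\varepsilon)^2\ln T\ \mathbb E\!\sum_{t\ \rm large}\!A_{t,jj}+C\big(\sqrt T+R_T(\Sigma)\big),
$$

*where $C$ depends only on $\varepsilon,\rho,P,\bar P$ and the eigenvalues of $\Sigma$.*

*Proof.* Let $Z_t=\max_k\sum_i(r_i^{(k)})^2/\mu_i$.

*Step 1: reduction to $Z_t$.* By Lemma 5, $X_{t,ij}$ is a sum over $k$ of the martingale increments

$$
\big(r_i^{(k-1)}v_j^{(k)}+r_j^{(k-1)}v_i^{(k)}\big)\xi_k+v_i^{(k)}v_j^{(k)}(\xi_k^2-1).
$$

The conditional variance of such an increment is at most

$$
(1+\varepsilon)\big(r_i^{(k-1)}v_j^{(k)}\big)^2+(1+1/\varepsilon)\big(r_j^{(k-1)}v_i^{(k)}\big)^2+2\big(v_i^{(k)}v_j^{(k)}\big)^2 .
$$

We have $\sum_k(v_i^{(k)})^2\le\bar P$ and $\sum_k(v_j^{(k)})^2\le A_{t,jj}$. Lemma 2 gives $\mathbb E\max_k(r_j^{(k)})^2\le4\mathbb EA_{t,jj}$. Hence

$$
\sum_i\mathbb EX_{t,ij}^2/\mu_i\le(1+\varepsilon)\mathbb E[Z_tA_{t,jj}]+C\,\mathbb EA_{t,jj}. \tag{12}
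$$

*Step 2: the tail of $Z_t$.* We claim that for all $\zeta>0$,

$$
\mathbb P\{Z_t>\zeta\}\le Ce^{-\zeta/(2+\varepsilon)}+Ce^{-c\zeta}\,\mathbb E\,d(\Sigma,A_t). \tag{13}
$$

Choose $\varepsilon_1>0$ with $2(1+\varepsilon_1)^5\le2+\varepsilon$. Take a finite set of vectors $f=\sum_i\alpha_iu_i/\sqrt{\mu_i}$ with $\|\alpha\|=1$, fine enough that

$$
\sqrt{Z_t}\le(1+\varepsilon_1)\max_{f,k}f^\intercal r^{(k)}.
$$

Fix one such $f$. Let $\tau$ be the largest $k\le m$ with $f^\intercal M^{(k)}f\le1+\varepsilon_1$. This is a stopping time, since $M^{(k)}$ is increasing and is known before the $k$th outcome.

If $A_t=A^*(\Sigma)$, then $M_t=\sum_i\mu_iu_iu_i^\intercal$ and $f^\intercal M_tf=1$. By Lemma 3 and the compactness of $\mathcal A$, the event $\tau<m$ thus implies $d(\Sigma,A_t)\ge c$. So $\mathbb P\{\tau<m\}\le C\,\mathbb Ed(\Sigma,A_t)$.

Put $w=\sqrt\zeta/(1+\varepsilon_1)^2$. For $f^\intercal r^{(k)}$ to exceed $(1+\varepsilon_1)w$, it must either exceed $w$ by time $\tau$, or rise by more than $\varepsilon_1w$ after $\tau$. By Lemma 2, the two probabilities are at most

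$$
e^{-w^2/(2+2\varepsilon_1)}\qquad\text{and}\qquad\mathbb P\{\tau<m\}\,e^{-cw^2}.
$$

A union bound over $f$ proves (13).

*Step 3: summation.* Integrating (13) gives

$$
\mathbb E\big(Z_t-(1+\varepsilon)\ln T\big)^+\le CT^{-1/2}+C\,\mathbb Ed(\Sigma,A_t).
$$

If $t$ is not large, then $Z_t\le C\rho^2$. Thus in all cases

$$
Z_tA_{t,jj}\le C\rho^2A_{t,jj}+(1+\varepsilon)(\ln T)A_{t,jj}\mathbf 1\{t\text{ large}\}+\bar P\big(Z_t-(1+\varepsilon)\ln T\big)^+ .
$$

Insert this into (12) and sum over $t$. Lemma 3 bounds both $\sum_t\mathbb EA_{t,jj}$ and $\sum_t\mathbb Ed(\Sigma,A_t)$ by $CR_T(\Sigma)$. ∎

### C. Lower bound

Choose coordinates in which $\Sigma_0$ is diagonal. For $\theta\in\Theta=[-\delta,\delta]^{K(n-K)}$, let

$$
\Omega(\theta)=\sum_{i,j}\frac{\theta_{ij}}{\lambda_i-\lambda_j}(e_je_i^\intercal-e_ie_j^\intercal),\qquad
\Sigma_\theta=e^{\Omega(\theta)}\Sigma_0e^{-\Omega(\theta)} .
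$$

All $\Sigma_\theta$ have the same eigenvalues, and hence the same $\chi$ and $D$. Their eigenvectors are $u_l=e^{\Omega(\theta)}e_l$, and

$$
\partial\Sigma_\theta/\partial\theta_{ij}=u_iu_j^\intercal+u_ju_i^\intercal+O(\|\theta\|). \tag{14}
$$

Write $\|\theta\|_\omega^2=\sum_{i,j}\omega_{ij}\theta_{ij}^2$.

**Lemma 7 (Small regret yields an estimator).** *Let $\delta\to0$ and $\varepsilon\in(0,1)$. There are $\rho$ and $C$ such that, for large $T$, every policy admits an estimator $\hat\theta\in\Theta$ with*

$$
\mathbb E_\theta\!\sum_{t\ \rm not\ large}\!\ell_t\ \ge\ (1-\varepsilon)\,T\,\mathbb E_\theta\|\hat\theta-\theta\|_\omega^2-C\qquad\text{for all }\theta\in\Theta.
$$

*Proof.* View (7) as a smooth nonnegative function $\ell(\theta;A,b,\hat x)$. Put $A^0=A^*(\Sigma_0)$, $Q^0=Q(\Sigma_0,A^0)$ and $B^0=A^0+A^0\Sigma_0A^0$.

*Step 1: curvature at the ideal action.* The Hessian of $\theta\mapsto\ell(\theta;A^0,b,Q^0b)$ at $0$ is an affine function $\mathcal H(bb^\intercal)$ of $bb^\intercal$. We claim that

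$$
\mathcal H(B^0)=2\operatorname{diag}(\omega_{ij}). \tag{15}
$$

Run the ideal scheme for $\Sigma_0$ on a signal with covariance $\Sigma_\theta$. Its regret is $g(\Sigma_0,\Sigma_\theta)=\mathbb E_\theta\,\ell(\theta;A^0,b,Q^0b)$. Here $\mathbb E_\theta bb^\intercal=B^0+O(\|\theta\|)$ and $Q(\Sigma_\theta,A^0)-Q^0=O(\|\theta\|)$, so the Hessian of this regret at $0$ is $\mathcal H(B^0)$. By (10) and (14), the same regret equals $\|\theta\|_\omega^2+O(\|\theta\|^3)$. This proves (15).

*Step 2: the estimator.* Fix a small $\varepsilon_1>0$. Choose $\rho$ so that each signal is large with conditional probability at most $\varepsilon_1^2/2$. For a small $\eta>0$, call $t$ *good* if it is not large and

$$
\|A_t-A^0\|<\eta,\qquad\|\hat x_t-Q^0b_t\|<\eta.
$$

Call $t$ *poor* if it is neither large nor good.

By uniform continuity, we can choose $\eta\le\varepsilon_1/\rho^2$ so that the following holds for large $T$. For every good $t$, the Hessian of $\ell(\cdot\,;A_t,b_t,\hat x_t)$ is within $\varepsilon_1$ of $\mathcal H(b_tb_t^\intercal)$ throughout $\Theta$.

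On $\{A\in\mathcal A,\ \|b\|\le\rho\}$, the function $\ell(0;A,b,\hat x)$ vanishes only when $A=A^0$ and $\hat x=Q^0b$. On the same set, $\ell\ge1$ for all $\theta$ once $\|\hat x\|\ge\|\Sigma_0\|\rho+1$. By compactness there is $c_1>0$ such that, for large $T$, every poor $t$ has $\ell\ge c_1$ throughout $\Theta$.

Let $\hat\theta$ be a measurably chosen minimizer over $\Theta$ of

$$
F(\theta')=\sum_{t\ \rm good}\ell(\theta';A_t,b_t,\hat x_t).
$$

The function $F$ is determined by the data and $\Sigma_0$.

*Step 3: a likely event.* Fix the true $\theta$, and let $\mathcal G$ be the event that

$$
\Big\|\sum_tX_t\Big\|\le\varepsilon_1T,\qquad\sum_t\|r_t\|^4\le C_1T,\qquad\#\{t\text{ large}\}\le\varepsilon_1^2T .
$$

Here $C_1$ exceeds the uniform bound on the conditional mean of $\|r_t\|^4$ by one. After subtracting conditional means, each sum is a martingale whose increments have bounded variance. Chebyshev's inequality gives $\mathbb P_\theta(\mathcal G^c)\le C/T$.

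We show that on $\mathcal G$,

$$
\sum_{t\ \rm not\ large}\ell_t\ge(1-\varepsilon)T\|\hat\theta-\theta\|_\omega^2. \tag{16}
$$

If at least $\varepsilon_1^2T$ signals are poor, the left side is at least $c_1\varepsilon_1^2T$ and the right side is $O(T\delta^2)$. Then (16) holds for large $T$.

Otherwise, at most $2\varepsilon_1^2T$ signals are not good. In the next two displays the implied constants do not depend on $\varepsilon_1$. By Cauchy–Schwarz, the signals that are not good contribute $O(\varepsilon_1T)$ to $\sum_t(\|r_t\|^2+\|M_t\|)$. For good $t$ we have $M_t=(I+A^0\Sigma_0)^{-1}A^0+O(\eta+\delta)$. Hence

$$
\sum_{t\ \rm good}r_tr_t^\intercal=T(I+A^0\Sigma_0)^{-1}A^0+O(\varepsilon_1T).
$$

For good $t$ we also have $b_t=(I+A^0\Sigma_0)r_t+O((\eta+\delta)\rho)$ and $\|b_t\|\le\rho$. For large $T$, it follows that

$$
\sum_{t\ \rm good}b_tb_t^\intercal=TB^0+O(\varepsilon_1T).
$$

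By (15), if $\varepsilon_1$ was chosen small enough, then $\nabla^2F\succeq2(1-\varepsilon)T\operatorname{diag}(\omega_{ij})$ throughout $\Theta$. Since $\hat\theta$ minimizes $F$ on this convex set and $F(\hat\theta)\ge0$, we obtain $F(\theta)\ge(1-\varepsilon)T\|\hat\theta-\theta\|^2_\omega$. This proves (16).

Finally, $T\,\mathbb E_\theta[\|\hat\theta-\theta\|_\omega^2\mathbf 1_{\mathcal G^c}]\le C$. Taking expectations completes the proof. ∎

*Proof of Theorem 1.* Take $\delta=c\min\{\delta_T,T^{-1/4}\}$, with $c$ small enough that every $\Sigma_\theta$ lies in $\mathcal O(\Sigma_0,\delta_T)$. Then

$$
T\delta^2+\delta^{-2}=o(\sqrt{T\ln T}). \tag{17}
$$

Draw $\theta$ from the prior in Lemma 1. Expectations now include $\theta$, and $\bar R$ denotes the mean of $R_T(\Sigma_\theta)$. We may assume that $\bar R\le\Gamma_\kappa(\Sigma_0)\sqrt{T/\ln T}$, since otherwise there is nothing to prove.

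Fix $\varepsilon$, take $\rho$ from Lemma 7, and define

$$
H_{ij}=\frac{1}{\mu_i\sqrt{T\ln T}}\sum_t\mathbb EX_{t,ij}^2 .
$$

By (8) and Lemma 6, the large signals satisfy

$$
\mathbb E\sum_{t\ \rm large}\ell_t\ge\Big[(1+\varepsilon)^{-2}\sum_{i,j}\gamma_jH_{ij}-o(1)\Big]\sqrt{\frac T{\ln T}} . \tag{18}
$$

Next we bound the Fisher information $J_{ij}$ for $\theta_{ij}$. By (11) and (14), the score of the stream is $\sum_tX_{t,ij}$ plus a martingale of variance $O(T\delta^2)$. It has mean zero given the training samples, so the two sources of information add. If there are training samples, each contributes

$$
\tfrac12\operatorname{tr}\big[(\Sigma_\theta^{-1}\,\partial\Sigma_\theta/\partial\theta_{ij})^2\big]=\frac1{\lambda_i\lambda_j}+O(\delta).
$$

With (17), this gives a positive sequence $\zeta_T\to0$ such that

$$
\mathbb EJ_{ij}+\pi^2/\delta^2\le(1+\varepsilon)\big[\mu_i(H_{ij}+\zeta_T)+\nu_{ij}\big]\sqrt{T\ln T}.
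$$

Lemmas 1 and 7 now yield

$$
\mathbb E\sum_{t\ \rm not\ large}\ell_t\ge\frac{1-\varepsilon}{1+\varepsilon}\sqrt{\frac T{\ln T}}\sum_{i,j}\frac{\omega_{ij}}{\mu_i(H_{ij}+\zeta_T)+\nu_{ij}}-C. \tag{19}
$$

Add (18) and (19), and compare with (4) at $h=H_{ij}+\zeta_T$. The result is

$$
\bar R\ge\Big[\frac{1-\varepsilon}{(1+\varepsilon)^2}\Gamma_\kappa(\Sigma_0)-o(1)\Big]\sqrt{\frac T{\ln T}} .
$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### D. Upper bound

*Proof of Theorem 2.* All estimates below are uniform on the given compact set.

*The pilot.* Step 1 costs $O(T_0)=o(\sqrt{T/\ln T})$. Taking the positive semidefinite part does not increase the Frobenius distance to $\Sigma$. Thus $\mathbb E\|\widehat\Sigma-\Sigma\|^{2l}=O(T_0^{-l})$ for every fixed $l$.

Set $\eta=T^{-1/5}$. By Markov's inequality, the probability that $\|\widehat\Sigma-\Sigma\|>\eta$ decays faster than any power of $T$. Given the pilot, every later signal has mean squared error at most $C(1+\|\widehat\Sigma\|^2)$. By Cauchy–Schwarz, this event contributes $o(1)$ to the regret.

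From now on, condition on a pilot with $\|\widehat\Sigma-\Sigma\|\le\eta$. Eigenvalues, derived constants and matrix entries refer to $\widehat\Sigma$. For large $T$ the checks in Step 2 succeed, and $q_i$ is bounded away from zero. Also $\Sigma_{ij}=O(\eta)$, $p_{ij}=O(1/\sqrt{\ln T})$ and $q_i/V_i=\mu_i+o(1)$.

*The threshold.* We use the following standard facts. As $z\to\infty$, for fixed $l\ge0$, the quantity $\mathbb E[N^{2l}\mathbf 1\{|N|>z\}]$ is asymptotic to $z^{2l}\mathbb P\{|N|>z\}$, and its logarithmic derivative is $O(z)$. The definition of $z$ gives $z^2\sim\ln T$. Therefore $T_1\psi(z)\sim\sqrt T\ln T$, and

$$
\mathcal I_{ij}+\mathcal L_{ij}=\big(\mu_ih_{ij}+\nu_{ij}+o(1)\big)\sqrt{T\ln T}. \tag{20}
$$

By (5), $\mu_ih_{ij}+\nu_{ij}$ is bounded away from zero.

In block $i$, the true variance of $y_i$ is $V_i'=1+q_i\Sigma_{ii}=V_i+O(\eta)$. The standardized threshold is thus $z'=z(1+O(\eta))$. Replacing $z$ by $z'$ changes each truncated moment above by a factor $1+O(\eta\ln T)$. In particular, the expected number of probed signals in each block is $(1+o(1))\sqrt T$.

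*Cost of probing.* We use (7). Since $Q$ is Lipschitz in $\Sigma$, the second term of (7) has mean $O(\|\widehat\Sigma-\Sigma\|^2)$. A signal that is not probed has $A_t=A^*(\widehat\Sigma)$, so

$$
d(\Sigma,A_t)\le g(\widehat\Sigma,\Sigma)\le C\|\widehat\Sigma-\Sigma\|^2 .
$$

A probed signal in block $i$ has $d(\Sigma,A_t)=d(\widehat\Sigma,A_t)+O(\eta)$, where

$$
d(\widehat\Sigma,A_t)=\frac1{1/\chi-\sum_jp_{ij}}-\chi+\sum_j\Big(\frac{\lambda_j}{1+p_{ij}\lambda_j}-\lambda_j\Big)=\sum_j\gamma_jp_{ij}+O\Big(\frac1{\ln T}\Big).
$$

Step 3 therefore costs at most

$$
\Big(\sum_{i,j}\gamma_jh_{ij}+o(1)\Big)\sqrt{\frac T{\ln T}}+CT_1\|\widehat\Sigma-\Sigma\|^2. \tag{21}
$$

Averaged over the pilot, the last term is $O(T_1/T_0)=O(\sqrt T/\ln T)$.

*Accuracy of the update.* The signals of a block are treated independently, and the decision to probe depends only on $y_i$. On a probed signal, $y_j$ given $y_i$ is normal with mean $\sqrt{p_{ij}q_i}\,\Sigma_{ij}y_i/V_i'$ and variance $1+O(p_{ij})$. Hence

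$$
\mathbb EU_{ij}=\mathcal I_{ij}\Sigma_{ij}\frac{\psi(z')}{\psi(z)}=\mathcal I_{ij}\big(\Sigma_{ij}+O(\eta^2\ln T)\big),\qquad
\operatorname{Var}U_{ij}\le(1+o(1))\,\mathcal I_{ij}.
$$

The fourth moments of the $T_1$ independent contributions to $U_{ij}$ add up to $O(\sqrt T\ln^2T)$. So the fourth central moment of $U_{ij}$ is $O(T\ln T)$.

If $\kappa>0$, then $\overline\Sigma_{ij}$ is unbiased and independent of $U_{ij}$. Its variance is $(\lambda_i\lambda_j+o(1))/L$, and its fourth central moment is $O(L^{-2})$.

Let $E=\widetilde\Sigma-\Sigma$. The squared bias of $E_{ij}$ is $O(\eta^4\ln^2T)=o(1/\sqrt{T\ln T})$. With (20) we obtain

$$
\mathbb EE_{ij}^2\le\frac{1+o(1)}{(\mu_ih_{ij}+\nu_{ij})\sqrt{T\ln T}},\qquad \mathbb EE_{ij}^4=O(\eta^4).
$$

The leading block satisfies $\mathbb E\|E_{\rm top}\|^4=O(T_1^{-2})$, and the trailing block has norm at most $\eta$. Thus $\mathbb E\|E\|^4=O(\eta^4)$.

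*Cost of the remaining signals.* Apply (10) with $S_0=\widehat\Sigma$. Its right side has mean $O(\eta T_1^{-1/2}+\eta^3)=o(1/\sqrt{T\ln T})$. Step 5 therefore costs at most

$$
T\,\mathbb Eg(\widetilde\Sigma,\Sigma)\le\Big(\sum_{i,j}\frac{\omega_{ij}}{\mu_ih_{ij}+\nu_{ij}}+o(1)\Big)\sqrt{\frac T{\ln T}} . \tag{22}
$$

The leading coefficients in (21) and (22) add up to $\Gamma_\kappa(\widehat\Sigma)=\Gamma_\kappa(\Sigma)+o(1)$. Averaging over the pilot finishes the proof. ∎

### E. Batch policies

*Proof of Theorem 3.* For a batch policy, the vectors $v^{(k)}$ of Lemma 5 are fixed before signal $t$ is measured. Conditionally, $r_t\sim\mathcal N(0,M_t)$, and so

$$
\mathbb EX_{t,ij}^2=\mathbb E\big[M_{t,ii}M_{t,jj}+M_{t,ij}^2\big]\le2\bar P\,\mathbb EA_{t,jj}.
$$

Use the family $\Sigma_\theta$ and the prior of Lemma 1, with $\delta$ a small multiple of $T^{-1/4}$. By (8), (11) and (14),

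$$
\mathbb EJ_{ij}+\pi^2/\delta^2\le C(\bar R+\sqrt T).
$$

Lemmas 1 and 7 give $\bar R+C\ge cT/(\bar R+\sqrt T)$. For large $T$, this forces $\bar R$ to be at least a constant multiple of $\sqrt T$.

For the upper bound, run the pilot step on $\lceil\sqrt T\rceil$ signals and then use the ideal scheme for $\widehat\Sigma$. By Lemma 4, the regret is at most $C\sqrt T+CT\,\mathbb E\|\widehat\Sigma-\Sigma\|^2=O(\sqrt T)$. ∎

*Proof of Proposition 1.* We show by induction that $\widehat\Sigma_t$ leaves $\mathcal V$ and $\mathcal V^\perp$ invariant and has norm at most $\chi'$ on $\mathcal V^\perp$. This holds for $t=0$. If it holds for $t-1$, every eigenvector that receives positive power lies in $\mathcal V$, and so does $\hat x_t$. The update (3) then preserves both subspaces and multiplies the block on $\mathcal V^\perp$ by $\alpha$.

Consequently, every $A_t$ lies in the compact set of positive semidefinite matrices with range in $\mathcal V$ and trace at most $n/\chi'$. This set does not contain $A^*(\Sigma)$. By Lemma 3, $d(\Sigma,A_t)\ge c>0$ for all $t$, and hence $R_T(\Sigma)\ge cT$. ∎
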